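\documentclass[preprint,amsmath,amssymb,aps]{revtex4}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Prob}{\operatorname{Prob}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Lower bounds on sample size effects in correlated fits of non-Gaussian data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose a linear model is fitted, with $d$ degrees of freedom, to the average of $N$ independent, identically distributed samples, which also supply the covariance matrix. For Gaussian data this inflates $\chi^2$ and the variance of the parameters by known amounts. We ask whether any other distribution does better. Write $\chi^2=NQ/(N-Q)$, so that Gaussian data give $Q\approx d$. We prove that for every distribution the probability of an invertible covariance matrix with $Q<(1-\epsilon)d$ is at most $12\exp(-\epsilon^3d/1400)$. No assumption is made on moments, symmetry or the dependence among components. Among distributions giving no weight to hyperplanes, and for $N\ge d+3$, the infimum of the mean of $\chi^2$ is $Nd/(N-d)$. If also the noise in a parameter has zero mean and constant variance given the residual components, the infimum of its variance inflation is $N/(N-d)$, against the Gaussian value $(N-2)/(N-d-2)$. When that noise is Gaussian and independent of the residual components, no estimator beats this bound in the worst case over the unknown parameter and correlations.
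\end{abstract}

\maketitle

\section{Introduction}

Fits to correlated measurements, such as hadron correlators in lattice QCD, usually take their covariance matrix from the samples being fitted. Noise in this matrix raises $\chi^2$, increases the scatter of the parameters and shrinks their quoted errors \cite{Michael,TF}. Toussaint and Freeman \cite{TF} worked out these effects for $N$ Gaussian samples and $d$ degrees of freedom. They found that the variance of a parameter is multiplied by
\begin{equation}\label{TFseries}
1+\frac dN+\frac{d(d+2)}{N^2}+\ldots,
\end{equation}
and gave factors for correcting the error bars. The same Gaussian inflation is known in growth curve models \cite{Rao}, for control variates \cite{LW} and in cosmology \cite{DS}. Real samples can be skewed and heavy tailed, and then the covariance matrix and the average fluctuate together. One might hope that for some distributions the two fluctuations partly cancel. Here we find how much can be gained in this way, for linear fits to independent, identically distributed samples.

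Our main result, Theorem~\ref{tail}, holds for all distributions. It says that $\chi^2$ falls a fixed fraction below its Gaussian value only with probability exponentially small in $d$, provided $d/N$ stays away from one. For the parameters, under the condition on their noise given in Eq.~\ref{noise}, the series in Eq.~\ref{TFseries} can be lowered to $1+d/N+d^2/N^2+\ldots$ and no further. In that setting each degree of freedom costs at least one sample.

Up to normalization, $\chi^2$ is Hotelling's statistic. Its distribution has been studied under symmetry \cite{EE,Pinelis}, and in high dimension for independent components \cite{PZ,LPZ}. Related high dimensional effects are known for elliptical data \cite{EK}. For an arbitrary design, Mourtada \cite{Mourtada} showed that the Gaussian case nearly minimizes the prediction risk of least squares. That result bounds the trace of an inverse covariance matrix, whereas a fit needs one particular element. The closest work concerns the mean of a squared self-normalized sum. In one dimension Jonsson \cite{Jonsson} showed that symmetric laws minimize it (see also Ref.~\cite{GGM}). Wang and Zhou \cite{WZ} use kernel positivity, after conditioning on the remaining samples, in their work on Hotelling's statistic. We therefore claim no priority for the positivity in Eq.~\ref{two} or for the inequality $\av Q\ge d$ that follows from it. A bound on the mean says little about a typical trial, since the statistic need not concentrate. The new step is a form of the positivity that survives reweighting of the trials (Lemma~\ref{key}). We know of no earlier lower tail bound of this kind for arbitrary distributions.

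\section{The problem}

Let $x^1,\ldots,x^N$ be independent samples from one distribution on $\mathbb R^D$. Overbars are averages over samples and angle brackets are averages over trials. As in Ref.~\cite{TF}, the covariance matrix is $C=(\overline{xx^T}-\bar x\bar x^T)/N$. The model is linear in $P$ independent parameters $\theta$, and $d=D-P\ge1$. A fixed affine change of coordinates brings the data to the form $x=(y,z)$, where the model predicts $y=\theta$ and $z=0$. We call the $d$ entries of $z$ the residual components. With $U$, $V$ and $W$ the $yy$, $yz$ and $zz$ blocks of $C$, block inversion gives
\begin{gather}
\chi^2(\theta)=\chi^2+(\hat\theta-\theta)^T\Sigma_{\rm deriv}^{-1}(\hat\theta-\theta),\label{split}\\
\chi^2=\bar z^TW^{-1}\bar z,\qquad \hat\theta=\bar y-VW^{-1}\bar z,\qquad
\Sigma_{\rm deriv}=U-VW^{-1}V^T .\label{fit}
\end{gather}
Here $\hat\theta$ is the best fit, $\chi^2$ is the minimum, and $\Sigma_{\rm deriv}$ is the usual ``derivative'' estimate of the parameters' covariance.

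Define
\begin{equation}\label{defQ}
S=\sum_a z^a(z^a)^T,\qquad H_{ab}=(z^a)^TS^{-1}z^b,\qquad Q=\sum_{a,b}H_{ab}.
\end{equation}
The matrix $H$ projects $\mathbb R^N$ onto the span of the $d$ residual components, and $Q$ is the squared length of the projection of $(1,\ldots,1)$. Equivalently,
\begin{equation}\label{var}
N-Q=\min_{\gamma\in\mathbb R^d}\sum_a(1-\gamma\cdot z^a)^2 .
\end{equation}
Put $r_a=1-\sum_bH_{ab}$, so that $\sum_ar_az^a=0$ and $\sum_ar_a=\sum_ar_a^2=N-Q$. Then
\begin{equation}\label{chiQ}
\chi^2=\frac{NQ}{N-Q},\qquad \hat\theta=\frac{\sum_ar_ay^a}{N-Q}.
\end{equation}
The first formula is the Sherman--Morrison identity. The second holds because $\hat\theta$ is the intercept in the least squares regression of $y$ on $z$. We write $Q_N$ when the number of samples matters.

A distribution is \emph{nondegenerate} if every affine hyperplane has probability zero, as is the case when it has a density. If $z$ is nondegenerate and $N>d$, then with probability one $W$ is invertible and $Q<N$. For centered Gaussian $z$, the ratio $Q/N$ has the beta distribution with parameters $d/2$ and $(N-d)/2$. This gives $\av{\chi^2}=Nd/(N-d-2)$ and the inflation factor $(N-2)/(N-d-2)$, whose expansion is Eq.~\ref{TFseries}.

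\section{Examples}\label{examples}

Three examples show what a general bound can and cannot say.

First, the samples must have the same distribution and be independent. Independent samples concentrated near different fixed vectors, which span $\mathbb R^d$ and sum to zero, give $Q\approx0$. Putting them in random order shows that exchangeability is not enough either.

Second, $Q$ need not concentrate. Take $d=1$, with $z=1-N$ with probability $1/N$ and $z=1$ otherwise. The mean of $z$ is zero. A trial with no exceptional sample has $Q=N$, and a trial with exactly one has $Q=0$. Both cases have probability close to $1/e$. Adding a little Gaussian noise makes the example nondegenerate.

Third, a distribution can do slightly better than the Gaussian. Let $N\ge d+3$ and
\begin{equation}\label{scale}
z^a=s_aG^a,\qquad s_a=e^{-LT_a},
\end{equation}
where the $G^a$ are standard Gaussian vectors, the $T_a$ are uniform on $[0,1]$, and all are independent. This law is nondegenerate and centered, with all moments finite. Expand each $z^a$ in the basis formed by the $d$ samples with the largest scales. For the other $N-d$ samples the coefficients tend to zero as $L\to\infty$. Hence $H$ tends to the coordinate projection on those $d$ samples, and $Q\to d$.

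To pass to averages, let $b$ be the vector with entries $1/s_a$, and let $E\subset\mathbb R^N$ be the span of the $d$ components of the $G^a$. Since $|b|\min_as_a\ge1$, Eq.~\ref{var} gives
\[
N-Q\ge(\min_as_a)^2\operatorname{dist}^2(b,E)\ge\operatorname{dist}^2(b/|b|,E).
\]
The right side has the beta distribution with parameters $(N-d)/2$ and $d/2$, whatever the scales. Its moment of order $-5/4$ is finite. Thus $1/(N-Q)$ is uniformly integrable in $L$, and
\begin{equation}\label{limit}
\av{\frac1{N-Q}}\longrightarrow\frac1{N-d}\qquad(L\to\infty).
\end{equation}

\section{Adding and removing samples}

We will need to vary the number of samples, so let $Z$ be a list of any number $n$ of vectors. Replace $S$ by $S+\eta\mathbf 1$ in Eq.~\ref{defQ}, with a regulator $\eta>0$. The eigenvalues of $H$ then lie in $[0,1)$, and $H$ tends to the projection described above as $\eta\to0$. Set
\[
h_a=H_{aa},\qquad g_a=\sum_bH_{ab},\qquad q_a=g_a-h_a .
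\]
Because $H^2\le H$ and $H$ has rank at most $d$,
\begin{equation}\label{sums}
0\le Q\le n,\qquad \sum_ag_a^2\le Q,\qquad \sum_aq_a=Q-\tr H,\qquad\sum_aq_a^2\le2Q+2d .
\end{equation}

A superscript $(b)$ means that sample $b$ has been removed. The Sherman--Morrison identity gives
\begin{equation}\label{remove}
H^{(b)}_{ac}=H_{ac}+\frac{H_{ab}H_{bc}}{1-h_b},\qquad
\Delta_b\equiv Q^{(b)}-Q=\frac{(1-g_b)^2}{1-h_b}-1 .
\end{equation}

For adding samples, write $(v,v')=v^TS^{-1}v'$, with $S$ made from $Z$. If one vector $z$ is added, the element of the new $H$ joining it to sample $b$ is
\begin{equation}\label{one}
H_{zb}(Z+z)=\frac{(z,z^b)}{1+(z,z)} .
\end{equation}
If two vectors $z$ and $z'$ are added, their block of the new $H$ is $\mathbf 1-(\mathbf 1+K)^{-1}$, where $K$ is their $2\times2$ Gram matrix in this inner product. Put $w=(1+(z,z))^{-1/2}$ and $\zeta=wS^{-1/2}z$, so that $|\zeta|^2=1-w^2<1$, and likewise for $z'$. Then
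\[
H_{zz'}(Z+z+z')=\frac{ww'\,\zeta\cdot\zeta'}{1-(\zeta\cdot\zeta')^2}
=\sum_{j\ \rm odd}ww'(\zeta\cdot\zeta')^j .
\]
The absolute values of the terms add up to $|H_{zz'}|\le1$, so we may average term by term. For two new independent samples, with $Z$ held fixed,
\begin{equation}\label{two}
\av{H_{zz'}(Z+z+z')}_{z,z'}=\sum_{j\ \rm odd}\left|\av{w\,\zeta^{\otimes j}}_z\right|^2\ge0 .
\end{equation}
This also holds at $\eta=0$ if $Z$ spans $\mathbb R^d$.

Now let $n$ be a Poisson variable of mean $\lambda$, independent of the samples, and denote averages by $\av{\cdot}_\lambda$. The identity $n\Prob(n)=\lambda\Prob(n-1)$ gives two standard rules \cite{LP}:
\begin{align}
\Big\langle\sum_af(z^a,Z^{(a)})\Big\rangle_\lambda&=\lambda\av{f(z,Z)}_\lambda,\label{mecke}\\
\lambda\partial_\lambda\av F_\lambda=\av{(n-\lambda)F}_\lambda&=\Big\langle\sum_a(F-F^{(a)})\Big\rangle_\lambda.\label{russo}
\end{align}
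On the right of Eq.~\ref{mecke}, $z$ is a new sample. All functions used below are symmetric in the list and bounded by a polynomial in $n$, which justifies these rules.

We want to use Eq.~\ref{two} when trials are weighted by a bounded positive function $F(Z)$. The sensitivity of the weight to sample $a$ is
\[
\psi_a=1-F^{(a)}/F,
\]
which we also assume bounded. Define the vector $\mu(Z)=\lambda\av{z/(1+(z,z))}_z$. It is finite for every distribution, since $(\mu,\mu)\le\lambda^2/4$. Equation~\ref{one} says that $(\mu,z^b)=\lambda\av{H_{zb}(Z+z)}_z$. Using Eq.~\ref{mecke}, and then $F=F^{(b)}+F\psi_b$,
\[
\Big\langle\sum_aF^{(a)}q_a\Big\rangle_\lambda
=\Big\langle F\sum_b(\mu,z^b)\Big\rangle_\lambda
=\Big\langle\sum_bF^{(b)}(\mu,z^b)\Big\rangle_\lambda+\av{F\,(\mu,v)}_\lambda ,
\]
where $v=\sum_b\psi_bz^b$. A second use of Eq.~\ref{mecke} turns the first term on the right into
\[
\lambda^2\av{F(Z)\,H_{zz'}(Z+z+z')}_\lambda\ge\av{F\,(\mu,\mu)}_\lambda .
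\]
The inequality keeps only the term $j=1$ of Eq.~\ref{two}, which applies because the weight no longer involves $z$ or $z'$. Finally,
\[
(\mu,\mu)+(\mu,v)\ge-\tfrac14(v,v)=-\tfrac14\psi^TH\psi\ge-\tfrac14|\psi|^2 .
\]
We have proved the following.

\begin{lemma}\label{key}
For any distribution of $z$, any $\eta,\lambda>0$, and any positive symmetric $F$ with $F$ and the $\psi_a$ bounded,
\[
\Big\langle\sum_aF^{(a)}q_a\Big\rangle_\lambda\ge-\frac14\av{F|\psi|^2}_\lambda .
\]
\end{lemma}

\section{Mean of $\chi^2$}

The mean needs only Eq.~\ref{two}. Let $z$ be nondegenerate, fix $N\ge d+2$ and take $\eta=0$. Conditioning on all but two samples gives
\[
\av Q=d+N(N-1)\av{H_{12}}\ge d .
\]
If $z$ and $-z$ have the same law, every term of Eq.~\ref{two} vanishes. Conversely, suppose they all vanish for some $Z$. Then the law of $\zeta$, weighted by $w=\sqrt{1-|\zeta|^2}$, is a finite measure on the unit ball whose odd moments are zero, so it equals its reflection. The weight is even and positive, and $z\mapsto\zeta$ is odd and one to one. Hence the law of $z$ is symmetric.

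The function $1/(N-Q)$ is convex and increasing, and $\chi^2=N^2/(N-Q)-N$. Jensen's inequality and Eq.~\ref{limit} now give the following.

\begin{theorem}\label{mean}
Let $z$ be nondegenerate and $N\ge d+2$. Then $\av Q\ge d$, with equality exactly when the law of $z$ is symmetric about zero, and
\[
\av{\frac1{N-Q}}\ge\frac1{N-d},\qquad \av{\chi^2}\ge\frac{Nd}{N-d}.
\]
For $N\ge d+3$ these two bounds are the exact infima, even among centered laws with all moments finite.
\end{theorem}

\section{Lower tail of $\chi^2$}

Theorem~\ref{mean} would allow most trials to have a small $\chi^2$, compensated by a few very bad fits. To exclude this we bound
\[
u(t,\lambda)=\av{F}_\lambda,\qquad F=e^{-tQ}.
\]
As in Herbst's argument \cite{BLM}, we look for a differential inequality. The obstacle is that removing one sample can raise $Q$ enormously. We will bound the effect of such samples by $\partial_\lambda u$, much as the Margulis--Russo formula counts pivotal variables \cite{BLM}. Until the last step $z$ is nondegenerate. Fix $0<\delta\le1/10$, and let $0\le t\le\delta^2/4$.

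We begin with $|\psi|^2$. Let $\ell_a$ be $2g_a$ truncated to the interval $[-1,1]$. Then
\begin{equation}\label{ell}
2g_a-g_a^2\le\ell_a\le2g_a+g_a^2,\qquad \ell_a^2\le4g_a^2 .
\end{equation}
For $|x|\le1$ we have $e^x-1\le x+x^2$ and $|e^x-1|\le2|x|$. With Eq.~\ref{sums} this gives
\begin{equation}\label{ellsums}
\sum_a(e^{t\ell_a}-1)\le(3t+4t^2)Q,\qquad\sum_a(e^{t\ell_a}-1)^2\le16t^2Q .
\end{equation}
By Eqs.~\ref{remove} and \ref{ell}, $\Delta_a\ge(1-g_a)^2-1\ge-\ell_a$. Thus $\psi_a=1-e^{-t\Delta_a}$ lies between $\psi_a^0\equiv1-e^{t\ell_a}$ and $1$, and so
\[
\psi_a^2\le2(\psi_a-\psi^0_a)+(\psi^0_a)^2 .
\]
Summing, and using $24t\le2$,
\begin{equation}\label{psi}
|\psi|^2\le2\sum_a\psi_a+8tQ .
\end{equation}
The term linear in $\psi$ is a derivative, since Eq.~\ref{russo} reads $\av{F\sum_a\psi_a}_\lambda=\lambda\partial_\lambda u$.

Next write $F\,(Q-\tr H)=\sum_aF^{(a)}q_a+F\sum_a\psi_aq_a$. Lemma~\ref{key} handles the first sum. For the second, Eq.~\ref{sums} gives
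\[
\sum_a\psi_aq_a\ge-\frac{|\psi|^2}{2\delta}-\delta(Q+d).
\]
Since $\frac14+\frac1{2\delta}\le\frac1\delta$ and $8t/\delta\le2\delta$, Eq.~\ref{psi} yields
\begin{equation}\label{pre}
\av{F\tr H}_\lambda\le(1+3\delta)\av{FQ}_\lambda+\delta d\,u+\frac2\delta\,\lambda\partial_\lambda u .
\end{equation}
Now let $\eta\to0$. Every term converges by dominated convergence, the last because $\lambda\partial_\lambda u=\av{(n-\lambda)F}_\lambda$. In the limit $\tr H=\min(n,d)$. For $\lambda\ge d$, the Poisson probability that $n<(1-\delta)d$ is at most $e^{-\delta^2d/2}$. As $F\le1$, the left side of Eq.~\ref{pre} is therefore at least $(1-\delta)d\,(u-e^{-\delta^2d/2})$. Using $\av{FQ}_\lambda=-\partial_tu$, we obtain
\begin{equation}\label{pde}
(1+3\delta)\,\partial_tu-\frac2\delta\,\lambda\partial_\lambda u
\le-(1-2\delta)\,d\left(u-2e^{-\delta^2d/2}\right),\qquad\lambda\ge d .
\end{equation}

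Let $N\ge d$, and follow the curve
\[
\lambda(\tau)=N\exp\left[\frac{2(t-\tau)}{\delta(1+3\delta)}\right],\qquad0\le\tau\le t ,
\]
on which $\lambda\ge d$. By Eq.~\ref{pde}, the function $f(\tau)=u(\tau,\lambda(\tau))-2e^{-\delta^2d/2}$ satisfies $f'\le-\kappa d\,f$, where $\kappa=(1-2\delta)/(1+3\delta)\ge1-5\delta$. Also $f(0)\le1$, because $u(0,\lambda)=1$ for all $\lambda$. Hence
\begin{equation}\label{laplace}
u(t,N)\le e^{-(1-5\delta)td}+2e^{-\delta^2d/2}\le3e^{-(1-5\delta)td}.
\end{equation}

It remains to return to a fixed number of samples. Let $N\le n\le(1+\delta/2)N$, and compute $g_a$ and $\ell_a$ from $n$ samples. The minimizer in Eq.~\ref{var} for these $n$ samples has $\gamma\cdot z^a=g_a$. Using it as a trial vector for the first $N$ gives
\[
Q_N\ge\sum_{a\le N}(2g_a-g_a^2)\ge Q_n-\sum_{a>N}\ell_a .
\]
By exchangeability we may average over which $n-N$ samples come last. By Maclaurin's inequality, the average of $\prod e^{t\ell_a}$ over these subsets is at most
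\[
\Big(\frac1n\sum_{a\le n}e^{t\ell_a}\Big)^{n-N}
\le\exp\Big(\frac{n-N}{n}\,4tQ_n\Big)\le e^{2\delta tQ_n},
\]
where we used Eq.~\ref{ellsums}. Thus $\av{e^{-tQ_N}}\le\av{e^{-(1-2\delta)tQ_n}}$ for each such $n$.

A Poisson variable with integer mean $N$ has median $N$ \cite{Choi}. By Chebyshev's inequality, it falls in our range of $n$ with probability at least $\frac12-\frac4{\delta^2N}$. If $\delta^2N\ge16$ this is at least $\frac14$, and Eq.~\ref{laplace} gives
\[
\av{e^{-tQ_N}}\le4\,u\big((1-2\delta)t,N\big)\le12\,e^{-(1-7\delta)td}.
\]
Choose $\delta=\epsilon/10$ and $t=\epsilon^2/400$. Markov's inequality then bounds the probability that $Q_N\le(1-\epsilon)d$ by $12\exp(-3\epsilon^3d/4000)$. If instead $\delta^2N<16$, then $\epsilon^3d<1600$ and the bound stated below exceeds one.

Finally, any distribution becomes nondegenerate when independent Gaussian noise is added to the samples. The condition that the samples span $\mathbb R^d$ and have $Q<(1-\epsilon)d$ is open. By Fatou's lemma the bound survives as the noise tends to zero. This proves our main result.

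\begin{theorem}\label{tail}
Let $z^1,\ldots,z^N$ be independent samples from any one distribution on $\mathbb R^d$, with $N\ge d$. For $0<\epsilon\le1$,
\[
\Prob\big(\text{the samples span }\mathbb R^d\text{ and }Q<(1-\epsilon)d\big)\le12\,e^{-\epsilon^3d/1400}.
\]
In particular, the same bound holds for the probability that $W$ is invertible and
\[
\chi^2<\frac{N(1-\epsilon)d}{N-(1-\epsilon)d}.
\]
\end{theorem}

Nothing was assumed about $\av z$, so the theorem holds whether or not the model is correct.

\section{Variance of the parameters}

We now consider one parameter, again called $\theta$, and its data component $y$. Assume that $z$ is nondegenerate, that $N\ge d+2$, and that
\begin{equation}\label{noise}
y=\theta+\beta\cdot z+\xi,\qquad\av{\xi\mid z}=0,\qquad\av{\xi^2\mid z}=\sigma^2>0 .
\end{equation}
Gaussian data obeying the model have this form, but here the law of $z$ is otherwise free. If $z$ has zero mean and finite covariance, a fit using the true covariance matrix returns $\bar y-\beta\cdot\bar z$, with variance $\sigma^2/N$. For the actual fit, Eq.~\ref{chiQ} gives $\hat\theta-\theta=\sum_ar_a\xi^a/(N-Q)$. Therefore
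\begin{equation}\label{cond}
\big\langle(\hat\theta-\theta)^2\bigm|z^1,\ldots,z^N\big\rangle
=\frac{\sigma^2}{N-Q}=\frac{\sigma^2}N\Big(1+\frac{\chi^2}N\Big),
\end{equation}
and Theorem~\ref{mean} applies to the average of this quantity.

One might try another estimator, for example with a smoothed covariance matrix. Suppose $\xi$ is Gaussian and independent of $z$, and give $\theta$ and the components of $\beta$ independent centered Gaussian priors of variance $J$. Given the data, $\theta$ is Gaussian with a variance $v_J$ that depends only on the $z^a$. As $J\to\infty$, $v_J$ increases to the least squares value $\sigma^2/(N-Q)$. Averaged over the prior, any estimator has mean square error at least $\av{v_J}$. Its probability of an error at most $x$ is at most $\av{\Phi(x^2/v_J)}$, where $\Phi$ is the distribution function of a squared standard Gaussian. Since $\Phi$ is increasing and concave, Theorem~\ref{mean} gives
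\[
\lim_{J\to\infty}\av{\Phi(x^2/v_J)}=\av{\Phi\big(x^2(N-Q)/\sigma^2\big)}\le\Phi\big(x^2(N-d)/\sigma^2\big).
\]
We collect these conclusions.

\begin{theorem}\label{par}
Let $z$ be nondegenerate, let $N\ge d+2$, and assume Eq.~\ref{noise}. Then
\[
\big\langle(\hat\theta-\theta)^2\big\rangle\ge\frac{\sigma^2}{N-d},
\]
and for $N\ge d+3$ this is the exact infimum over the law of $z$. If $\xi$ is Gaussian and independent of $z$, then every estimator $\tilde\theta$, even one that knows $\sigma$ and the law of $z$, satisfies
\[
\sup_{\theta,\beta}\big\langle(\tilde\theta-\theta)^2\big\rangle\ge\frac{\sigma^2}{N-d},\qquad
\inf_{\theta,\beta}\Prob\big(|\tilde\theta-\theta|\le x\big)\le\Phi\Big(\frac{x^2(N-d)}{\sigma^2}\Big)
\]
for all $x>0$.
\end{theorem}

In practice fits with a bad $\chi^2$ are discarded, and Eq.~\ref{cond} shows that these have the largest variance. Theorem~\ref{tail} limits what such a selection can achieve. If a cut depending only on the $z^a$ is passed with probability $\alpha$, the mean square error of the accepted fits is at least
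\[
\frac{\sigma^2}{N-(1-\epsilon)d}\Big(1-\frac{12}\alpha\,e^{-\epsilon^3d/1400}\Big).
\]

The constant conditional variance in Eq.~\ref{noise} cannot simply be dropped. In the example of Eq.~\ref{scale}, let $\xi^a$ be centered Gaussian with variance $1/\rho$ when $T_a<\rho$, and zero otherwise, so that $\av{\xi^2}=1$. As $L\to\infty$, $r_a\to0$ for the $d$ largest scales and $r_a\to1$ for the others. By the uniform integrability shown in Sec.~\ref{examples}, the variance of $\hat\theta$ tends to
\[
\frac{\av{(B-d)_+}}{\rho\,(N-d)^2},
\]
where $B$ is binomial with parameters $N$ and $\rho$. This tends to zero with $\rho$. Here the fit recognizes the noisy samples by their large residual components and ignores them.

\section{Estimates of the parameters' variance}

The derivative estimate for one parameter is $N^{-2}$ times the residual sum of squares in the regression of $y$ on $z$ and a constant. Under Eq.~\ref{noise} its mean is $\sigma^2(N-d-1)/N^2$, exactly as for Gaussian data. Under the assumptions of the first part of Theorem~\ref{par}, the factor needed to remove its bias therefore satisfies
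\begin{equation}\label{factor}
F_{\rm deriv}\ge\frac{N^2}{(N-d)(N-d-1)},
\end{equation}
and this is the infimum for $N\ge d+3$.

With many parameters, there is a bound that does not need Eq.~\ref{noise}. For a fixed parameter vector $\theta$, such as the true one, $\chi^2(\theta)$ is the statistic of Theorem~\ref{tail} for the $D$-dimensional samples $(y^a-\theta,z^a)$. Consider any distribution of the data, with $N>D$. By Eq.~\ref{split}, except with probability $12e^{-\epsilon^3D/1400}$, either $C$ is singular or
\[
\chi^2+(\hat\theta-\theta)^T\Sigma_{\rm deriv}^{-1}(\hat\theta-\theta)\ge\frac{N(1-\epsilon)D}{N-(1-\epsilon)D}.
\]
Let $d/N$ and $P/N$ tend to positive limits with sum less than one, and take $\epsilon=N^{-1/4}$. Outside an event of vanishing probability, every fit with invertible $C$ and $\chi^2\le(1+o(1))Nd/(N-d)$ then has
\begin{equation}
\frac1P(\hat\theta-\theta)^T\Sigma_{\rm deriv}^{-1}(\hat\theta-\theta)\ge(1-o(1))\frac{N^2}{(N-d)(N-D)} .
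\end{equation}
Gaussian data attain the right side, by the beta distribution of $Q/N$ in dimensions $d$ and $D$. In this regime, a fit with an acceptable $\chi^2$ understates its joint errors by at least the Gaussian factor.

\section{Comparison to Gaussian results}

The table compares the Gaussian values with Theorem~\ref{par} and Eq.~\ref{factor} at $d=20$, the value simulated in Ref.~\cite{TF}. Variances are in units of $\sigma^2/N$.
\begin{center}
\begin{tabular}{r|cc|cc}
&\multicolumn{2}{c|}{variance}&\multicolumn{2}{c}{$F_{\rm deriv}$}\\
$N$&Gaussian&infimum&Gaussian&infimum\\\hline
50&1.714&1.667&2.956&2.874\\
100&1.256&1.250&1.590&1.582\\
200&1.112&1.111&1.243&1.241
\end{tabular}
\end{center}
In both cases the ratio of the Gaussian value to the infimum is $1+2d/[N(N-d-2)]$. Under Eq.~\ref{noise}, and with $N-d$ large, the Gaussian correction is thus very nearly the least that can be needed.

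The constants in Theorem~\ref{tail} have not been optimized, and the bound is informative only for large $d$. For Gaussian data with $N\ge2d$ and $\epsilon\le1/2$, the lower tail of the beta distribution has an exponent of order $\epsilon^2d$. The linear dependence of our exponent on $d$ is therefore optimal. We have not determined whether $\epsilon^3$ can be replaced by $\epsilon^2$. Theorem~\ref{tail} allows $Q$ to fall below $d$ by order $d^{2/3}$, whereas Gaussian fluctuations are of order $\sqrt d$. The Appendix closes this gap on average over sample sizes, when $d$ is proportional to $N$.

\section*{Appendix}

Here we bound the mean shortfall $\av{(d-Q)_+}$. Let $z$ be nondegenerate, $N\ge d$ and $N\le\lambda\le2N$, and restore the regulator $\eta$. Put $t=N^{-1/2}$ and
\[
X=n-Q-\lambda+d,\qquad F=\phi(X),\qquad\phi(x)=\frac1{1+e^{-tx}},\qquad u(\lambda)=\av F_\lambda .
\]
Note that $0\le\phi'\le t$ and $x\phi(x)\ge x_+-1/t$. By Eq.~\ref{remove}, removing a sample cannot increase $n-Q$, so $0\le\psi_a\le1$. Allowing for the explicit dependence of $F$ on $\lambda$, Eq.~\ref{russo} gives
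\[
\av{F|\psi|^2}_\lambda\le\Big\langle F\sum_a\psi_a\Big\rangle_\lambda\le\lambda u'+\lambda t .
\]
Define $Y=\sum_aq_a-\lambda\av{q_z(Z+z)}_z$, where $q_z$ is the value of $q$ for the added sample. By Eq.~\ref{mecke},
\[
\av{FY}_\lambda=\av{F\,(Q-\tr H)}_\lambda-\Big\langle\sum_aF^{(a)}q_a\Big\rangle_\lambda .
\]
Since $X=(\tr H-Q)+(n-\lambda)+(d-\tr H)$, Lemma~\ref{key} implies
\begin{equation}\label{short}
\av{X_+}_\lambda\le\sqrt N+\sqrt\lambda+\av{d-\tr H}_\lambda
+\tfrac14(\lambda u'+\lambda t)+\av{Y^2}_\lambda^{1/2}.
\end{equation}

Expanding the square and applying Eq.~\ref{mecke} to each term gives the Poisson isometry
\[
\av{Y^2}_\lambda=\Big\langle\sum_aq_a^2+\sum_{a\ne b}(q_a-q_a^{(b)})(q_b-q_b^{(a)})\Big\rangle_\lambda .
\]
The double sum is at most $\sum_{a\ne b}(q_a-q_a^{(b)})^2$. From Eq.~\ref{remove},
\[
q_a-q_a^{(b)}=\frac{H_{ab}(1-g_b+H_{ab})}{1-h_b}.
\]
For fixed $b$ we have $\sum_{a\ne b}H_{ab}^2\le h_b(1-h_b)$, and hence
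\[
\sum_{a:\,a\ne b}(q_a-q_a^{(b)})^2\le2h_b(1+\Delta_b)+2h_b^2=2(\Delta_b+2g_b-g_b^2)+2h_b^2 .
\]
Summing over $b$, and using Eqs.~\ref{sums} and \ref{russo},
\[
\av{Y^2}_\lambda\le6\av Q_\lambda+4d-2\lambda\partial_\lambda\av Q_\lambda .
\]
As $0\le\av Q_\lambda\le\lambda$, it follows that $\int_N^{2N}\av{Y^2}_\lambda\,d\lambda/\lambda\le12N$.

Integrate Eq.~\ref{short} against $d\lambda/\lambda$, using the Cauchy--Schwarz inequality on the last term. Then let $\eta\to0$, so that $\av{d-\tr H}_\lambda$ becomes $\av{(d-n)_+}_\lambda\le\sqrt\lambda$. The result is
\[
\int_N^{2N}\av{X_+}_\lambda\frac{d\lambda}\lambda
\le(1+2\sqrt2)\sqrt N\ln2+\frac{1+\sqrt N}4+\sqrt{12N\ln2}\le7\sqrt N .
\]
Let $m$ be an integer with $m\le\lambda\le m+1$. The event $n\ge m$ is independent of the samples and has probability at least $\frac12$. On it $X\ge d-Q_m-1$, because $n-Q_n$ is nondecreasing in $n$. Thus $\av{(d-Q_m)_+}\le1+2\av{X_+}_\lambda$. Averaging over $\lambda\in[N,2N]$ gives the following.

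\begin{theorem}
For nondegenerate $z$ and $N\ge d$,
\[
\frac1N\sum_{m=N}^{2N-1}\av{(d-Q_m)_+}\le30\sqrt N .
\]
\end{theorem}

When $d$ is proportional to $N$, Gaussian data make the left side of order $\sqrt N$, so this order cannot be improved.

\end{document}
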